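# LEMKE–HOWSON PATHS HAVE LINEAR AVERAGE LENGTH OVER THE COMBINATORIAL TYPES OF GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged over the combinatorial types of nondegenerate $m$ by $n$ bimatrix games, and over the missing label, the Lemke–Howson algorithm takes at most $1+2mn/(m+n)$ pivots. The same bound holds for the average over the principal pivot transforms of any generic game, with equality if the game is zero-sum. It also holds for any two simple polytopes with random labels and random starting vertices, and for an explicit continuous distribution of payoffs. For square games with independent, identically distributed, atomless payoffs, a linear bound is obtained only for a weighted average over all starting equilibria.

**A. Introduction.** A bimatrix game is a pair $(A,B)$ of $m$ by $n$ matrices over an ordered field $K$. One player chooses a probability vector $x$ on the rows and the other a probability vector $y$ on the columns. They receive $x^TAy$ and $x^TBy$. The pair $(x,y)$ is an equilibrium if neither player can gain by changing only his own vector.

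Lemke and Howson [11] find an equilibrium by following a path along the edges of two polytopes. The $N=m+n$ pure strategies serve as *labels*. The path starts at an artificial equilibrium, at which nothing is played. It is determined by the choice of a *missing label* $r$, whose equilibrium condition is suspended. Let $\ell_r$ be the number of pivots on the path, a move in either polytope counting as one. Let $\ell$ be the mean of $\ell_r$ over the $N$ labels.

The method was proposed as an efficient one, and experiments suggest polynomial growth on average [5]. The worst case is different. There are games in which the path is exponentially long for every label [14], and computing its endpoint is PSPACE-complete [8]. Small random perturbations of the payoffs do not make the method polynomial unless PPAD has randomized polynomial algorithms [4]. The theorems on random games in [3] and [6] concern another method, the search for equilibria of small support.

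Average-case bounds for simplex methods were obtained by Adler [1], Haimovich [9], Adler and Megiddo [2], and Todd [17], by counting all the bases eligible to lie on the path. Megiddo [13] made such a count for the general linear complementarity problem. It is linear for a random covering vector but exponential for the usual one. For games the count is exponential as well: an $n$ by $n$ Gaussian game has about $e^{0.28n}$ equilibria on average [12], and each of them ends a path. We know of no earlier polynomial bound on the average length of the Lemke–Howson path in general-sum games.

Put

$$(1)\qquad c=1+\frac{2mn}{m+n}.$$

This is less than $1+2\min(m,n)$, and equals $n+1$ for square games. We prove that the average length is at most $c$ in four settings.

1. Fix any *generic* game, meaning that certain determinants of its payoffs are nonzero. Average over the games obtained from it by a principal pivot. For a zero-sum game the average is exactly $c$.
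2. Fix any two simple polytopes, of dimensions $m$ and $n$, with at most $N$ facets each. Choose the labels and the starting vertices at random.
3. Give equal weight to every combinatorial type of nondegenerate $m$ by $n$ game, and to every label.
4. Draw the payoffs from a certain mixture of Gaussian distributions, and choose the label at random.

The first two statements allow the underlying geometry to be as unfavorable as possible. They include families in which the number of equilibria is almost always exponential.

The idea is to count the eligible bases relative to the number of equilibria, and then to show that the artificial equilibrium is a typical one. Some ingredients are old. The count under changes of sign is of the kind made in [1], [9], [13]. Dividing by the number of endpoints is the principle of Kac's recurrence formula [10]. Von Stengel [16] constructed games from labeled polytopes by choosing one complementary pair as the artificial equilibrium. Goaoc and Welzl [7] averaged over planar order types one projective class at a time.

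One question is not settled here: the expected length of the path from the artificial equilibrium when the payoffs are independent and identically distributed. For that model we obtain only an average over all starting equilibria.

In §B a game is identified with a pair of subspaces and a marked solution. The counts are made in §C, and they are turned into averages over types and distributions in §D.

**B. An equivalent formulation.** Number the rows by $R=\{1,\dots,m\}$ and the columns by $m+1,\dots,N$. Let $e$ denote a column of ones. With the game associate two subspaces of $K^N$:

$$(2)\qquad \begin{aligned} U&=\{(x,\;te-B^Tx): x\in K^m,\ t\in K\},\\ V&=\{(se-Ay,\;y): y\in K^n,\ s\in K\}. \end{aligned}$$

Adding a constant to a row of $B$ or to a column of $A$ changes neither subspace. We identify games that differ only in this way.

Any two subspaces $U,V$ of $K^N$, of dimensions $m+1$ and $n+1$, will be called a *pair*. The *labels* of a vector are the indices of its zero coordinates. A pair is *nondegenerate* if every nonzero nonnegative vector of $U$ has at most $m$ labels, and every such vector of $V$ has at most $n$. For a game this is the usual notion.

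A pair is *generic* if the same holds without the word "nonnegative". For a game this says that the determinants

$$(3)\qquad \det\,[\,B_{I,J}^T\;\; e\,]\quad(|J|=|I|+1),\qquad \det\,[\,A_{I,J}\;\; e\,]\quad(|I|=|J|+1)$$

are nonzero, where $I$ is a set of rows and $J$ a set of columns. In a generic pair each set of $m$ labels is the label set of exactly one line in $U$. Indeed, the $m$ equations have a nonzero solution, and two independent solutions would produce a nonzero vector with $m+1$ labels. The same holds for $V$ and sets of $n$ labels.

Identify vectors that differ by a positive factor. The nonzero nonnegative vectors of $U$ and $V$ then form polytopes $P$ and $Q$, which may be empty. For a nondegenerate pair, a nonempty $P$ is simple of dimension $m$, and a nonempty $Q$ is simple of dimension $n$. Their vertices have exactly $m$ and $n$ labels. Giving up one label at a vertex leads along an edge to another vertex, where one new label is acquired.

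A *solution* is a pair of vertices $(u,v)$ with $u_iv_i=0$ for all $i$. For a game, $u=(0,e)$ and $v=(e,0)$ form the artificial solution. In every other solution $x$ and $y$ are nonzero, and their normalizations form an equilibrium. All equilibria arise in this way.

The next lemma shows that nothing distinguishes the artificial solution from the others.

**LEMMA 1.** *Let $(U,V)$ be a pair and $F$ a set of $m$ labels. Suppose that $u$ has label set $F$ and spans the vectors of $U$ vanishing on $F$. Suppose the same of $v\in V$ and the complement of $F$. Let $D$ be the diagonal matrix with*

$$(4)\qquad D_{ii}=v_i\quad(i\in F),\qquad D_{ii}=1/u_i\quad(i\notin F).$$

*Then $(DU,D^{-1}V)$ is the pair of a game with row set $F$, whose artificial solution is $(Du,D^{-1}v)$. If the inner product has rank at most $2$ on $U\times V$, this game may be taken to be zero-sum.*

*Proof.* The vector $Du$ is $0$ on $F$ and $1$ elsewhere. It spans the kernel of the projection of $DU$ to the coordinates in $F$, so that projection is onto. Hence $DU$ has the form (2) for some $B$. In the same way $D^{-1}V$ has the form (2) for some $A$.

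The scaling preserves the inner product, which in the coordinates (2) is

$$(5)\qquad s\,e^Tx+t\,e^Ty-x^T(A+B)y.$$

Suppose that $\alpha=-x^T(A+B)y\neq0$ for some $x,y$ with $e^Tx=e^Ty=0$. Let $e_1$ be a first unit vector. Evaluate (5) on $(x,0),(e_1,0),(0,1)$ against $(y,0),(e_1,0),(0,1)$. The resulting matrix has determinant $-\alpha$, so the rank is at least $3$.

If the rank is at most $2$, it follows that $a_{ij}+b_{ij}=p_i+q_j$ for suitable $p,q$. Subtract $p_i$ from row $i$ of $B$ and $q_j$ from column $j$ of $A$. The game is then zero-sum. ∎

If $(u,v)$ is a solution of a nondegenerate pair, then $D$ is positive, and the scaling changes no signs or labels. Thus *every solution is the artificial solution of a game with the same labeled polytopes.*

For a generic game, Lemma 1 applies to every $F$, whatever the signs of $u$ and $v$. Replacing $u,v$ by $\lambda u,\mu v$ divides both payoff matrices of the resulting game by $\lambda\mu$. Up to a positive factor, each $F$ therefore gives two games, one the negative of the other. We call these $2\binom Nm$ games the *principal pivot transforms* of $(A,B)$, counted with multiplicity.

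A transform is computed by a block pivot exchanging the rows outside $F$ with the columns in $F$, followed by a rescaling. Labels keep their names, so a given label is a row in some transforms and a column in others. For $F=R$ the transforms are $(A,B)$ and $(-A,-B)$.

**C. The counting argument.**

*Paths and closed paths.* Fix a nondegenerate pair and a label $r$. Let $Z$ be the set of solutions. An *$r$-node* is a pair of vertices $(u,v)$ with $u_rv_r>0$ and $u_iv_i=0$ for all $i\ne r$. Let $T_r$ be the set of $r$-nodes. The two vertices have $N$ labels between them, so at an $r$-node exactly one label belongs to both. It is called the *duplicate*.

The graph of Lemke and Howson has vertex set $Z\cup T_r$. At a solution there is one edge, obtained by giving up $r$ in the polytope that has it. At an $r$-node there are two, obtained by giving up the duplicate in $P$ or in $Q$. The graph is therefore a disjoint union of closed paths and of paths joining two solutions.

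Let $\ell_r(z)$ be the number of edges of the path starting at $z\in Z$. Let $\ell(z)$ be its mean over $r$. For the artificial solution of a game these are the numbers $\ell_r$ and $\ell$ of §A.

**LEMMA 2.** *For every nondegenerate pair,*

$$(6)\qquad \sum_{z\in Z}\ell_r(z)\le |Z|+2|T_r|,$$

*with equality if and only if there is no closed path.*

*Proof.* A path between solutions that contains $j$ nodes has $j+1$ edges. It contributes $2j+2$ to the left side. Its two ends and $j$ nodes contribute the same amount to the right side. A closed path contributes only to the right side. ∎

**LEMMA 3.** *If the inner product has rank at most $2$ on $U\times V$, there is no closed path.*

*Proof.* Write $u^Tv=\lambda(u)^T\mu(v)$, where $\lambda$ and $\mu$ are linear maps into $K^2$. Suppose there is a closed path. Scale every vertex occurring on it so that its $r$th coordinate is $1$. For any two such vertices $u\in P$ and $v\in Q$,

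$$(7)\qquad \lambda(u)^T\mu(v)=\sum_i u_iv_i\ge1.$$

Equality holds exactly when $(u,v)$ is an $r$-node.

By (7), the finitely many vectors $\lambda(u)$ lie in an open half-plane. Choose $u$ so that $\lambda(u)$ is on an extreme ray of the cone they generate. Change coordinates in $K^2$, and dually for $\mu$, so that $\lambda(u)=(1,0)$ and all these vectors have nonnegative second coordinate.

The path alternates between edges of $P$ and edges of $Q$. It therefore contains consecutive nodes $(u,v)$ and $(u,v')$ with $v\ne v'$. By (7), $\mu(v)=(1,\alpha)$ and $\mu(v')=(1,\alpha')$, and we may assume $\alpha\le\alpha'$.

Let $(u',v')$ be the other neighbor of $(u,v')$, and write $\lambda(u')=(p,q)$. Then $q\ge0$ and $p+\alpha'q=1$. Hence $\lambda(u')^T\mu(v)=p+\alpha q\le1$, and (7) shows that $(u',v)$ is also an $r$-node.

Thus $v$ and $v'$ both vanish at every index other than $r$ at which $u$ or $u'$ is positive. Since $u$ and $u'$ are adjacent vertices, there are $n$ such indices. They determine a single vertex of $Q$, so $v=v'$, a contradiction. ∎

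*Changes of sign.* Let $\sigma$ range over the diagonal matrices with entries $\pm1$. If $(U,V)$ is generic, so is each pair $(\sigma U,\sigma V)$. The same $\sigma$ is applied to both subspaces, so the inner product is unchanged.

**LEMMA 4.** *For every generic pair,*

$$(8)\qquad \sum_\sigma|Z(\sigma U,\sigma V)|=4\binom Nm,\qquad \sum_\sigma|T_r(\sigma U,\sigma V)|=\frac{mn}{N}\cdot4\binom Nm.$$

*Proof.* To count solutions, choose the label set $F$ of $u$. This fixes a line in $U$, and its complement fixes a line in $V$. There are four ways to choose a ray $u$ on the first line and a ray $v$ on the second. At each index exactly one of $u_i,v_i$ is nonzero. Hence exactly one $\sigma$ makes $\sigma u$ and $\sigma v$ nonnegative. This gives the first formula.

To count $r$-nodes, choose $F$ with $r\notin F$, in $\binom{N-1}{m}$ ways. Then choose the duplicate $j\in F$, in $m$ ways. The label set of $v$ is the complement of $F$, with $r$ removed and $j$ added. Again two lines are fixed.

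Both $u_r$ and $v_r$ are now nonzero, and they must have the same sign. This leaves two choices of rays. Each choice determines all entries of $\sigma$ except the $j$th, which is free. The total is $4m\binom{N-1}{m}$, which is the second formula. ∎

**THEOREM 1.** *For every generic $m$ by $n$ game and every label $r$, the mean of $\ell_r$ over the principal pivot transforms of the game is at most $c$. If the game is zero-sum, the mean is exactly $c$.*

*Proof.* Consider one of the $4\binom Nm$ choices $(F,u,v)$ in the first count of Lemma 4. Its matrix $\sigma$ is the sign of the matrix $D$ in (4). Hence the transform defined by $(F,u,v)$ differs from $(\sigma U,\sigma V)$ only by positive scalings of the coordinates. Its artificial solution corresponds to $(\sigma u,\sigma v)$, and the two have the same path.

Each transform occurs twice in this way, for $(u,v)$ and for $(-u,-v)$. The required mean is therefore

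$$\frac{1}{4\binom Nm}\sum_\sigma\ \sum_{z\in Z(\sigma U,\sigma V)}\ell_r(z).$$

By (6) and (8) this is at most $1+2mn/N=c$.

For a zero-sum game the form (5) has rank $2$. By Lemma 3, equality then holds in (6) for every $\sigma$. ∎

*Changes of labels.* We now keep the polytopes and vary the way they are matched. Let $\pi$ and $\pi'$ range independently over the permutations of the $N$ coordinates.

**LEMMA 5.** *For every nondegenerate pair,*

$$(9)\qquad \sum_{\pi,\pi'}|T_r(\pi U,\pi'V)|=\frac{mn}{N}\sum_{\pi,\pi'}|Z(\pi U,\pi'V)|.$$

*Proof.* Fix a vertex of $P$ and a vertex of $Q$, and choose $\pi,\pi'$ uniformly at random. The two label sets are then independent and uniformly distributed among the sets of sizes $m$ and $n$. They are complementary with probability $1/\binom Nm$.

They form an $r$-node if the first set omits $r$ and the second is one of the $m$ sets described in the proof of Lemma 4. This has probability $(n/N)\,m/\binom Nm$. Summing over the pairs of vertices gives (9). ∎

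**THEOREM 2.** *Let $P$ and $Q$ be any simple polytopes of dimensions $m$ and $n$, each with at most $N$ facets. Choose one vertex of each, independently and uniformly. Give distinct labels from $1,\dots,N$ to the facets of $P$, and likewise to the facets of $Q$, uniformly among the labelings for which the chosen vertices have complementary label sets.*

*The result is a nondegenerate game with the chosen vertices as its artificial solution. For every $r$, the expected value of $\ell_r$ is at most $c$.*

*Proof.* Map $P$ into $K^N$ by its facet slacks, using the constant $1$ for any remaining coordinates. Let $U$ be the linear span of the image. Construct $V$ from $Q$ in the same way. This is a nondegenerate pair with polytopes $P$ and $Q$. By Lemma 1, any relabeling together with a marked solution is a game.

The number of choices $(\pi,\pi')$ that make two given vertices a solution does not depend on the vertices. The experiment therefore amounts to a uniform choice among all triples $(\pi,\pi',z)$ with $z\in Z(\pi U,\pi'V)$. Summing (6) over $\pi,\pi'$ and applying (9) gives the bound. ∎

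The bound is not due to a scarcity of equilibria. Let $m=n$ be even, and let both polytopes be dual cyclic with $2n$ facets, as in the hard games of [14]. Each has $\frac43\binom{3n/2}{n/2}$ vertices. Under unrestricted random labelings, the mean number of solutions is

$$M=\frac{16}{9}\binom{3n/2}{n/2}^2\Big/\binom{2n}{n}=\Theta\!\left(n^{-1/2}(27/16)^n\right).$$

The experiment of Theorem 2 weights each labeling by $|Z|$. In that experiment, therefore, $|Z|\le\delta M$ has probability at most $\delta$. The game almost always has exponentially many equilibria, and so exponentially many $r$-nodes. Yet the algorithm takes at most $n+1$ pivots on average.

**D. Averages over games.** The *coarse type* of a nondegenerate pair is the list of label sets of the vertices of $P$, together with the same list for $Q$. This is what is usually meant by the combinatorial type of a game, and it determines all the paths.

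The *fine type* of a generic pair consists of the set of sign vectors of $U$ and the set of sign vectors of $V$. For a game this is the same information as the signs of the determinants (3). It determines the coarse type. There are finitely many types of either kind.

**LEMMA 6.** *Suppose that a random pair satisfies one of the following conditions.*

(a) *It is generic. The distribution of its fine type is unchanged by every map $(U,V)\mapsto(\sigma U,\sigma V)$ and every map $(U,V)\mapsto(\pi U,\pi V)$.*

(b) *It is nondegenerate. The distribution of its coarse type is unchanged by every map $(U,V)\mapsto(\pi U,\pi'V)$.*

*Let $\mathcal A$ be the event that there is a solution $z_0=(u,v)$ in which $u$ has label set $R$. If $\mathcal A$ has positive probability, then*

$$\mathbf E\,[\,\ell(z_0)\mid\mathcal A\,]\le c.$$

*In case* (a), *equality holds if the inner product always has rank at most $2$.*

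*Proof.* By invariance and Lemma 4 or Lemma 5, we have $\mathbf E|T_r|=(mn/N)\,\mathbf E|Z|$ for every $r$. Take expectations in (6) and average over $r$ to obtain

$$(10)\qquad \mathbf E\sum_{z\in Z}\ell(z)\le c\;\mathbf E|Z|.$$

Split both sides according to the label set $F$ of $u$. There is at most one solution for each $F$. Since the same permutation may be applied to $U$ and $V$, every $F$ makes the same contribution to a given side. Hence (10) remains true when only the terms with $F=R$ are kept, and this is the assertion. The case of equality follows from Lemmas 2 and 3. ∎

*Combinatorial types.*

**THEOREM 3.** *The mean of $\ell$ over the coarse types of nondegenerate $m$ by $n$ games is at most $c$. So is its mean over the fine types of generic $m$ by $n$ games. Its mean over the fine types of generic zero-sum $m$ by $n$ games is exactly $c$.*

*Proof.* Choose a type uniformly from one of the following finite sets:

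- the coarse types of all nondegenerate pairs;
- the fine types of all generic pairs;
- the fine types of the generic pairs whose inner product has rank at most $2$.

The maps in condition (b) permute the first set. The maps in condition (a) permute each of the other two. Thus Lemma 6 applies.

By Lemma 1, a type in the chosen set satisfies $\mathcal A$ if and only if it is the type of a game with row set $R$. In the third case the game may be taken to be zero-sum, and every generic zero-sum game has its type in that set. Conditioning on $\mathcal A$ therefore gives the uniform distribution on the types named in the theorem. ∎

In particular, for every $\delta>0$, all but a fraction $\delta$ of the types of $n$ by $n$ games have $\ell\le(n+1)/\delta$.

As a check, take $m=n=2$, so that $c=3$. There are sixteen types, of which fourteen contain zero-sum games. The four in which both players have a dominant strategy have $\ell=5/2$. The eight in which just one player does have $\ell=3$. The two of matching-pennies type have $\ell=4$. The mean over these fourteen is $42/14=3$. The remaining two are coordination games, with $\ell=2$.

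*A continuous distribution.* From here to the end of §D the field is the real field. The following distribution is obtained by choosing all the bounding hyperplanes of both polytopes at random.

Let $\Gamma$ be an $m$ by $(m+1)$ matrix of independent standard normal variables. Given $\Gamma$, let $w_1,\dots,w_n$ be independent centered normal vectors with covariance $(\Gamma\Gamma^T)^{-1}$. Let $\gamma_1,\dots,\gamma_n$ be further independent standard normal variables. Take the $j$th column of $B$ to be

$$(11)\qquad b_j=-w_j/|\gamma_j|.$$

Construct $A^T$ independently in the same way, with $m$ and $n$ interchanged.

**THEOREM 4.** *For this distribution of games, $\mathbf E\,\ell\le c$. If $m=n$, then $\mathbf E\,\ell_r\le n+1$ for every label $r$.*

*Proof.* Let $g_1,\dots,g_N$ be independent standard normal vectors in $\mathbb R^{m+1}$. Put

$$U=\{(g_1^T\zeta,\dots,g_N^T\zeta):\zeta\in\mathbb R^{m+1}\}.$$

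Construct $V$ independently from vectors in $\mathbb R^{n+1}$. The pair is almost surely generic and satisfies condition (a). It remains to identify its distribution given $\mathcal A$.

Let $\Gamma$ have rows $g_1^T,\dots,g_m^T$, and let $\xi$ be a unit vector in its kernel. Write

$$g_{m+j}=\Gamma^Tw_j+\gamma_j\xi.$$

Given $\Gamma$, the variables $w_j$ and $\gamma_j$ are independent, with the distributions stated above. With $x=\Gamma\zeta$ and $t=\xi^T\zeta$, the vectors of $U$ are

$$(x,\ w_1^Tx+\gamma_1t,\ \dots,\ w_n^Tx+\gamma_nt).$$

The set $R$ is the label set of a vertex exactly when the $\gamma_j$ all have the same sign. This event is independent of $\Gamma$, the $w_j$ and the $|\gamma_j|$. When it occurs, replace $\xi$ by $-\xi$ if necessary to make that sign positive. Dividing coordinate $m+j$ by $|\gamma_j|$ then gives (2), with $B$ as in (11).

The same argument applies independently to $V$. Lemma 6 now gives the first assertion. For $m=n$ the distribution is unchanged by permuting rows, permuting columns, or exchanging the players. All labels then have the same expected path length. ∎

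*Independent payoffs.* With independent entries the artificial solution is no longer typical. The average over all solutions can still be bounded.

**THEOREM 5.** *Let $m=n$, and let the $2n^2$ payoffs be independent with a common atomless distribution. Then for every label $r$,*

$$(12)\qquad \mathbf E\sum_{z\in Z}\ell_r(z)\le(n+2)\,\mathbf E|Z|.$$

*Proof.* Each determinant (3) is a nonzero polynomial in independent atomless variables, so the game is almost surely generic. By symmetry we may assume that $r$ is a row.

A vertex of $P$ is specified by a set $I$ of rows with $x_i>0$ and a set $J$ of columns that are labels, where $|I|=|J|$. Let $p_k$ be the probability that given sets of size $k$ specify a vertex. It does not depend on the sets. The same probabilities apply to $Q$, which is independent of $P$. Put $f_k=\binom nk p_k$. Then

$$\mathbf E|Z|=\sum_{k=0}^n f_k^2.$$

At an $r$-node we have $r\in I$. If the duplicate is one of the $n-k$ rows outside $I$, the vertex of $Q$ has support of size $k$. If it is one of the $k$ columns in $J$, that support has size $k-1$. Hence

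$$\begin{aligned}\mathbf E|T_r|&=\sum_{k=1}^n\binom{n-1}{k-1}\binom nk\,p_k\,\big[(n-k)p_k+kp_{k-1}\big]\\ &=\frac1n\sum_{k=1}^n\big[k(n-k)f_k^2+k(n-k+1)f_kf_{k-1}\big].\end{aligned}$$

Apply $f_kf_{k-1}\le(f_k^2+f_{k-1}^2)/2$. For $0\le k\le n$ the coefficient of $f_k^2$ becomes

$$\frac{2k(n-k)}{n}+\frac12\le\frac{n+1}{2}.$$

Thus $2\,\mathbf E|T_r|\le(n+1)\,\mathbf E|Z|$, and (12) follows from (6). ∎

**E. Remarks.** Lemke and Howson asked how their paths might be used to compute further equilibria efficiently. Shapley [15] considered the set of solutions reachable from a given one when the missing label may be changed at each solution. This set need not contain all equilibria, but its average cost per element is now easily bounded.

Let $C$ be such a set. It can be listed by traversing each of its paths once, which takes $\frac N2\sum_{z\in C}\ell(z)$ pivots. For $z\in C$, let $\omega(z)$ be this number divided by $|C|$. Summing over the sets $C$ gives

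$$\sum_{z\in Z}\omega(z)=\frac N2\sum_{z\in Z}\ell(z).$$

The proofs of Theorems 1–4 apply to this sum without change. In each of those settings, the reachable solutions, including the artificial one, are listed at an expected cost of at most $mn+(m+n)/2$ pivots apiece.

Theorems 1–3 hold over every ordered field. For a degenerate game, Theorem 2 applies to the simple polytopes produced by the perturbation in [11]. Theorem 1 applies to any generic perturbation of the payoffs, which may be infinitesimal.

A transform or relabeling of a game has different equilibria. The theorems therefore give no algorithm for a prescribed game, and they do not conflict with the hardness results of [4] and [8]. They show that long paths are exceptional among the transforms of every generic game, and among the games on every pair of simple polytopes.

Finally, (12) is a ratio of expectations. It weights each game by its number of solutions, and it does not single out the artificial one. Whether the path from the artificial solution has polynomial expected length for independent Gaussian or uniform payoffs remains open.
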